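# Dirty Statistical Models without Structural Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dirty statistical model, the parameter is a sum of differently structured components. The general error bound of Yang and Ravikumar for such models concerns only this sum, yet it assumes that the structures are incoherent. We remove that assumption for every family of sparse, group-sparse and low-rank structures that is *non-crossing*, a property of the regularizers alone. The loss may be any differentiable convex function with restricted strong convexity. The components may be arbitrarily large and need not be identifiable, and no logarithmic factor is lost. The estimator solves the usual convex program a logarithmic number of times, around centers computed in polynomial time. For tensor unfoldings and for the four standard matrix structures we prove a converse: if two structures cross, no estimator satisfies such a deterministic bound. We derive rates for linear regression, multiple regression and principal component analysis.

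## 1 Introduction

High-dimensional estimation relies on structure in the parameter, and a single structure is often a poor description of the data. Much work therefore models the parameter as a sum. Examples are low-rank plus sparse matrices [6, 9], low-rank plus column-sparse matrices [21], row-sparse plus sparse regression coefficients [14], and sums of tensors that have low rank in different modes [19]. Yang and Ravikumar [22] treated such models together. They extended the theory of decomposable regularizers [16] to any number of components, under a *structural incoherence* condition that prevents the components from cancelling.

Other analyses also keep the components apart. Agarwal et al. [1] and Thompson [18] bound the spikiness of the low-rank part, and this bound enters their error. Tomioka and Suzuki [19] bound the spectral norm of each tensor component in the other modes, so their error bound does not vanish with the noise. Gu and Banerjee [12] allow arbitrary norms, but require separated error cones and use the values of the norms at the true components. Chai and Fan [8] obtain a bound that vanishes with the noise for incoherent low-rank plus sparse matrices, through a nonconvex program.

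Some separation is needed to recover the individual components. But a row-sparse and a column-sparse matrix can trade the entries where they meet, and tensor components are generally not identifiable [19]. In these models the sum is still well defined. This raises the question: for which structures can the sum be estimated efficiently, at the rate of [22], with no incoherence?

We show that this is possible whenever the structures do not cross. Our main theorem requires incoherence only *between* non-crossing families, and none within a family. The class contains structures that commute, such as rows and columns. It also contains nested structures that do not commute, such as the unfoldings of a tensor along any dimension tree. Among sets of unfoldings, and among the four standard matrix structures, the non-crossing sets are exactly those for which a bound of this kind exists.

The main tool is a centering map obtained by rescaling the current estimate. Its potential function is of Kempf–Ness type [15], and we minimize it by a first-order method in the spirit of [4]. The connection between scaling and slice rank appears in [5, 10]. Re-centering a regularizer in stages is also an established device [2], as is the use of approximate projections [13]. The new step is a lemma that transports subspaces through a chain of non-commuting scalings. It yields a noise-tolerant oracle inequality at every approximately stationary point.

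## 2 Problem Setup

Let $\mathcal L:\mathbb R^p\to\mathbb R$ be a loss computed from the data, and let $\theta^*=\sum_{\alpha\in I}\theta^*_\alpha$ be the target. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. Given norms $\mathcal R_\alpha$ and weights $\lambda_\alpha>0$, the estimator of [22] solves

$$\min_{(\theta_\alpha)}\ \mathcal L\Big(\sum_{\alpha\in I}\theta_\alpha\Big)+\sum_{\alpha\in I}\lambda_\alpha\mathcal R_\alpha(\theta_\alpha).\tag{1}$$

For $F\subseteq I$, the hybrid norm and its dual are

$$\mathcal R_F(\theta)=\min\Big\{\sum_{\alpha\in F}\lambda_\alpha\mathcal R_\alpha(\theta_\alpha):\sum_{\alpha\in F}\theta_\alpha=\theta\Big\},\qquad \mathcal R_F^*(w)=\max_{\alpha\in F}\frac{\mathcal R^*_\alpha(w)}{\lambda_\alpha}.$$

Following [16], a norm $\mathcal R$ is *decomposable* for subspaces $\mathcal M\subseteq\overline{\mathcal M}$ if $\mathcal R(u+v)=\mathcal R(u)+\mathcal R(v)$ for all $u\in\mathcal M$ and $v\in\overline{\mathcal M}^\perp$. Its compatibility constant is $\sup_{0\ne u\in\overline{\mathcal M}}\mathcal R(u)/\|u\|$.

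The usual decomposable norms have a common form. Split $\mathbb R^p$ into orthogonal *blocks* $V_b$, $b\in B_\alpha$, each identified isometrically with a matrix space $\mathbb R^{d_b\times n_b}$. Let $[x]_b$ be the matrix that represents the projection of $x$ on $V_b$. The associated *block nuclear norm* and rank are

$$\mathcal R_\alpha(x)=\sum_{b\in B_\alpha}\|[x]_b\|_*,\qquad \operatorname{rank}_\alpha(x)=\sum_{b\in B_\alpha}\operatorname{rank}[x]_b .$$

The dual norm is $\max_b\|[x]_b\|_{\rm op}$. Blocks of size $1\times1$ give the $\ell_1$ norm, blocks with one row give the group Lasso, and a single block gives the nuclear norm.

Let $\mathcal A_\alpha$ be the algebra of operators $A$ on $\mathbb R^p$ that multiply each block on the left, so that $[Ax]_b=A_b[x]_b$ for $b\in B_\alpha$.

**Definition.** A family of block nuclear norms is *non-crossing* if it has an ordering with the following property. Whenever $\alpha<\beta$, $A\in\mathcal A_\alpha$ and $b\in B_\beta$, there is a matrix $a$ such that either $[Ax]_b=a[x]_b$ for all $x$, or $[Ax]_b=[x]_b\,a$ for all $x$.

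**I.** *Sparse and group-sparse vectors.* Any number of group Lasso norms, for arbitrary partitions of the coordinates, form a non-crossing family. Every $A$ is diagonal, so it acts on a one-row block by right multiplication.

**II.** *Matrices.* The four standard norms are the sum of the Euclidean row norms, the sum of the Euclidean column norms, the entrywise $\ell_1$ norm, and the nuclear norm. The first three are non-crossing by Example I. The ordered family (rows, nuclear, columns) is non-crossing too. Its first two algebras multiply the matrix on the left, and so act on each column separately.

**III.** *Tensors.* A bipartition $\{J,J^c\}$ of the modes of a tensor defines an unfolding, and hence a nuclear norm. Two bipartitions *cross* if each side of one meets each side of the other. Suppose that no two members of a set of bipartitions cross, and let $J$ always denote the side that omits the last mode. The sets $J$ are then pairwise nested or disjoint. Order them by size. An operator on the modes in $J$ acts on a later unfolding $J'$ from the left if $J\subseteq J'$, and from the right otherwise. So the family is non-crossing.

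For a non-crossing family, an estimate that is close in Euclidean norm can be converted into one that is close in the hybrid norm.

**Proposition 1.** *Let $F$ be a non-crossing family of $m$ norms, with smallest and largest weights $\lambda_{\min}$ and $\lambda_{\max}$. For each $\eta>0$ there is a map $c_\eta:\mathbb R^p\to\mathbb R^p$ with the following property. For every $y$, every $\theta=\sum_{\alpha\in F}\theta_\alpha$, and every $\varphi\ge\lambda_{\min}$ such that*

$$\sum_{\alpha\in F}\lambda_\alpha^2\operatorname{rank}_\alpha(\theta_\alpha)\le\varphi^2\quad\text{and}\quad\|y-\theta\|\le\eta\varphi,$$

*we have*

$$\mathcal R_F\big(c_\eta(y)-\theta\big)\le12\sqrt m\,\eta\,\varphi^2 .$$

*The number of real arithmetic operations and symmetric eigendecompositions needed to compute $c_\eta(y)$ is polynomial in $p$, $m$, $\lambda_{\max}/\lambda_{\min}$ and $\log(2+\|y\|/(\eta\lambda_{\min}))$.*

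The map does not depend on $\varphi$. It is constructed in Appendix A.

To define the estimator, partition $I$ into families $F$. Each family is either *plain*, consisting of one arbitrary decomposable norm, or non-crossing. Let $m$ be the size of the largest family. Given a curvature $\kappa>0$ and a number of stages $T\ge1$, put

$$\eta_j=2^{T-j}\cdot600\sqrt m/\kappa .$$

Start from $\theta^{(0)}_F=0$. For $j=0,\dots,T-1$:

1. Set $c_F=0$ for plain families, and $c_F=c_{\eta_j}(\theta_F^{(j)})$ for non-crossing families.
2. Let $(\theta_F^{(j+1)})$ be any minimizer of

$$\mathcal L\Big(\sum_F\theta_F\Big)+\sum_F\mathcal R_F(\theta_F-c_F).\tag{2}$$

The output is $\widehat\theta_F=\theta_F^{(T)}$ and $\widehat\theta=\sum_F\widehat\theta_F$. Program (2) is program (1) with a translated loss. If every family is plain, the estimator is exactly (1).

## 3 Error Bounds for Re-centered $M$-estimators

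Write $\theta^*_F=\sum_{\alpha\in F}\theta^*_\alpha$ and $\delta\mathcal L(\Delta)=\mathcal L(\theta^*+\Delta)-\mathcal L(\theta^*)-\langle\nabla\mathcal L(\theta^*),\Delta\rangle$. We use three conditions.

**(C1)** $\mathcal L$ is differentiable and convex.

**(C2)** Each component is written as $\theta^*_\alpha=\theta_\alpha^\circ+\zeta_\alpha$, with an arbitrary remainder $\zeta_\alpha$. In a plain family, $\theta^\circ_\alpha\in\mathcal M_\alpha$ and $\Psi_\alpha$ is the compatibility constant. In a non-crossing family, $\operatorname{rank}_\alpha(\theta^\circ_\alpha)\le\Psi_\alpha^2$ for integers $\Psi_\alpha^2$ that are not all zero.

**(C3) (Restricted Strong Convexity)** For some $g\ge0$ and all vectors $(\Delta_F)$,

$$\delta\mathcal L\Big(\sum_F\Delta_F\Big)\ge\kappa\sum_F\|\Delta_F\|^2-g\Big(\sum_F\mathcal R_F(\Delta_F)\Big)^2 .$$

With a single family, (C3) reads $\delta\mathcal L(\Delta)\ge\kappa\|\Delta\|^2-g\mathcal R_I(\Delta)^2$. This is ordinary restricted strong convexity, in the form used in [1]. Every strongly convex loss satisfies it with $g=0$. With several families, (C3) also expresses incoherence between them.

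**Theorem 1.** *Assume (C1)–(C3), and let $\lambda_\alpha\ge2\mathcal R^*_\alpha(\nabla\mathcal L(\theta^*))$ for all $\alpha$. Define*

$$\Phi^2=\sum_{\alpha\in I}\lambda_\alpha^2\Psi_\alpha^2,\qquad\epsilon=\sum_{\alpha\in I}\lambda_\alpha\mathcal R_\alpha(\zeta_\alpha),\qquad\bar\Phi^2=\Phi^2+\kappa\epsilon .$$

*If $gm\bar\Phi^2\le10^{-6}\kappa$ and $2^T\bar\Phi\ge\kappa(\sum_F\|\theta_F^*\|^2)^{1/2}$, then*

$$\Big(\sum_F\|\widehat\theta_F-\theta^*_F\|^2\Big)^{1/2}\le600\sqrt m\,\Big(\frac{\Phi^2}{\kappa^2}+\frac\epsilon\kappa\Big)^{1/2}.$$

**Remarks: (R1)** Suppose that all families are plain. In the notation of [22], their restricted strong convexity and structural incoherence conditions add up to our (C3), with $\kappa=\kappa_{\mathcal L}/2$ and $g=\bar g^2$. The one-stage inequality (8) below then has $D=\epsilon$. It gives their Theorem 1 for the Euclidean norm, up to numerical constants.

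**(R2)** Merging components into one family is what makes the condition attainable in the standard examples. Suppose that a unit vector $e$ has $\mathcal R_\alpha(e)=\mathcal R_\beta(e)=1$, and that $\Psi_\alpha,\Psi_\beta\ge1$. Any coordinate vector serves as $e$ in Examples I–III. If all families are plain, the choice $\Delta_\alpha=e=-\Delta_\beta$ in (C3) gives $\kappa\le g\Phi^2$. The effective curvature $\bar\kappa$ of [22] is then negative. So on unrestricted parameter spaces their theorem gives no bound for these examples, at any sample size.

**(R3)** Theorem 1 is deterministic. The size of the signal affects only the number of stages. The procedure needs a lower bound $\kappa$ on the curvature, but no knowledge of the ranks or sparsities. We have not optimized the constants, and we do not know whether the factor $\sqrt m$ can be removed in polynomial time.

**Corollary 1.** *Let the whole family $I$ be non-crossing, and let $\operatorname{rank}_\alpha(\theta^*_\alpha)\le r_\alpha$. Under the hypotheses of Theorem 1, with $\Psi_\alpha^2=r_\alpha$ and $\epsilon=0$,*

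$$\|\widehat\theta-\theta^*\|\le\frac{600}{\kappa}\Big(|I|\sum_{\alpha\in I}\lambda_\alpha^2r_\alpha\Big)^{1/2}\le\frac{600\,|I|}{\kappa}\max_{\alpha\in I}\lambda_\alpha\sqrt{r_\alpha}.$$

The last expression has the form of the bound in [22], and it now holds with no incoherence condition. The next result shows that some change to the estimator (1) is necessary for this.

**Proposition 2.** *For every odd $k\ge3$ there is a noiseless low-rank plus column-sparse problem, with $\kappa=1/2$, $g=\epsilon=0$ and $\Phi^2=3$, in which the sum fitted by (1) has squared error $k$.*

We can also identify exactly when incoherence is dispensable in Examples II and III.

**Theorem 2.** *Fix a nonempty set of bipartitions of the modes of a tensor, or a nonempty subset of the four standard matrix norms. Suppose we observe $Y=\theta^*+W$, where $\lambda_\alpha\ge2\mathcal R_\alpha^*(W)$ and $\operatorname{rank}_\alpha(\theta_\alpha^*)\le r_\alpha$ for integers $r_\alpha$ that are not all zero. The following are equivalent.*

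1. *No two of the bipartitions cross. In the matrix case, the set does not contain both the nuclear norm and the entrywise $\ell_1$ norm.*
2. *Some estimator, which may use the weights and the $r_\alpha$, always satisfies $\|\widehat\theta-\theta^*\|^2\le C\sum_\alpha\lambda_\alpha^2r_\alpha$, with $C$ independent of the dimensions, weights and ranks.*

*If statement 1 fails, then there is an absolute $c>0$ such that every estimator needs $C\ge p^c$ for infinitely many ambient dimensions $p$.*

The lower bound concerns deterministic guarantees, such as Theorem 1 here and in [22]. It makes no claim about independent Gaussian noise.

In the applications below, $I$ is one non-crossing family, $m=|I|$, the parameter is nonzero, and $T$ is as in Theorem 1. The letter $C$ denotes an absolute constant.

## 4 Convergence Rates for Linear Regression

Let $Y=X\theta^*+w$ and $\mathcal L(\theta)=\frac1{2n}\|Y-X\theta\|^2$. The $n\ge3$ rows of $X$ are independent $N(0,\Sigma)$ vectors with $\gamma I\preceq\Sigma\preceq I$, where $\gamma>0$. The noise $w\sim N(0,\sigma^2I)$ is independent of $X$. For $0<\delta\le1/2$, define

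$$\nu_\alpha=\max_{b\in B_\alpha}\big(\sqrt{d_b}+\sqrt{n_b}\big)+\sqrt{2\log(m|B_\alpha|/\delta)} .$$

### 4.1 Restricted Strong Convexity with Gaussian Design

The following consequence of Gordon's inequality needs no relation between $\Sigma$ and the model subspaces.

**Proposition 3.** *Set $\lambda_\alpha=4\sigma\nu_\alpha/\sqrt n$. With probability at least $1-\delta-2e^{-n/128}$, we have $\lambda_\alpha\ge2\mathcal R_\alpha^*(\nabla\mathcal L(\theta^*))$ for all $\alpha$, and (C3) holds with $\kappa=\gamma/8$ and $g=1/(2\sigma^2)$.*

### 4.2 Linear Regression with Non-crossing Structures

**Corollary 2.** *Let $\operatorname{rank}_\alpha(\theta^*_\alpha)\le r_\alpha$ and $\mathsf d=\sum_\alpha\nu_\alpha^2r_\alpha$. If $n\ge Cm\mathsf d/\gamma$, then on the event of Proposition 3,*

$$\|\widehat\theta-\theta^*\|^2\le\frac{Cm\sigma^2\mathsf d}{\gamma^2n}.$$

Consider tensors with $p$ entries, and let $d_J$ be the product of the dimensions in $J$. Then

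$$\mathsf d\le C\sum_Jr_J\big(d_J+p/d_J+\log(m/\delta)\big).$$

For fixed $m$, $\gamma$ and $\delta$ this rate is minimax, since each term is the minimax rate for one low-rank unfolding [7]. The corollary covers single-mode unfoldings, tensor-train unfoldings, and all dimension trees.

For denoising with the $K$ single-mode unfoldings, Tomioka and Suzuki [19] bound the squared error by a multiple of $K\lambda^2\sum_kr_k$. Their $\lambda$ must exceed twice the noise level by $(K-1)$ times a spectral bound on the components. Corollary 1 has the same form without this excess.

## 5 Convergence Rates for Multiple Regression

Let $Y=X\Theta^*+W$, where $\Theta^*\in\mathbb R^{p_1\times p_2}$ and $W$ has independent $N(0,\sigma^2)$ entries. Take $\mathcal L(\Theta)=\frac1{2n}\|Y-X\Theta\|^2$. An unrestricted column of $\Theta^*$ is identifiable only if $X$ has full column rank, so we assume $\gamma I\preceq X^\top X/n\preceq I$.

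**Corollary 3.** *Let $\Theta^*$ be the sum of a matrix with $s_r$ nonzero rows, a matrix with $s_c$ nonzero columns, and a matrix of rank $r$. Put $\lambda_\alpha=2\sigma\nu_\alpha/\sqrt n$, $\kappa=\gamma/2$ and $\ell=\log(3p_1p_2/\delta)$. With probability at least $1-\delta$,*

$$\|\widehat\Theta-\Theta^*\|^2\le\frac{C\sigma^2}{\gamma^2n}\big\{s_r(p_2+\ell)+s_c(p_1+\ell)+r(p_1+p_2+\ell)\big\}.$$

*If the third component instead has $s$ nonzero entries and is penalized by the $\ell_1$ norm, the last term becomes $s\ell$.*

The second case is the superposition studied in Section 5 of [22]. The supports may overlap in any way.

## 6 Convergence Rates for Principal Component Analysis

Suppose that a covariance matrix has rank $r$, apart from the rows and columns of $s$ corrupted variables. Then $\Sigma^*=\Theta^*+\Gamma^*+\Gamma^{*\top}$, where $\Theta^*$ has rank $r$ and $\Gamma^*$ has $s$ nonzero rows. We observe a symmetric estimate $Y=\Sigma^*+W$. We use the loss $\frac12\|Y-\Sigma\|^2$, with $\kappa=1/2$. The nuclear norm has weight $\lambda_\Theta$, and the row and column norms have weight $\lambda_\Gamma$.

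**Corollary 4.** *For any symmetric $W$, if $\lambda_\Theta\ge2\|W\|_{\rm op}$ and $\lambda_\Gamma\ge2\max_j\|We_j\|$, then*

$$\|\widehat\Sigma-\Sigma^*\|^2\le C\big(\lambda_\Theta^2r+\lambda_\Gamma^2s\big).$$

**Remarks.** The bounds of [1] for column-sparse corruption contain a spikiness term that does not vanish with the noise. That term is necessary for recovering the components, and Corollary 4 shows that it is absent for their sum. By Theorem 2, the analogous deterministic statement for entrywise sparse corruption is false for every estimator. The proof of that fact uses matrix rigidity, which Tanner et al. [17] connected to the ill-posedness of robust PCA.

## Appendix A: Proof of Proposition 1

Number the family $1,\dots,m$ in a non-crossing order, and write $\mathcal R=\mathcal R_F$. Divide $y$ and $\theta$ by $\eta\lambda_{\min}$, and divide $\varphi$ and the weights by $\lambda_{\min}$. This reduces the claim to the case $\eta=\lambda_{\min}=1$, in which $\varphi\ge1$. Put $\Lambda=\lambda_{\max}$. We write $P_U$ for the orthogonal projection onto a subspace $U$.

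### A.1 Scalings and directions

Let $\alpha<\beta$, $A\in\mathcal A_\alpha$ and $b\in B_\beta$. The non-crossing property holds for every block of $\beta$, so $A$ preserves $V_b$. The multiplier $a$ therefore satisfies $\|a\|_{\rm op}\le\|A\|_{\rm op}$, and it is symmetric if $A$ is. In particular,

$$\operatorname{rank}[Ax]_b\le\operatorname{rank}[x]_b,\qquad\|[Ax]_b\|_{\rm op}\le\|A\|_{\rm op}\|[x]_b\|_{\rm op}.\tag{3}$$

A *scaling* is a tuple of invertible operators $G_\alpha\in\mathcal A_\alpha$. We write $G_b$, $b\in B_\alpha$, for the blocks of $G_\alpha$, and set $G=G_m\cdots G_1$.

A *direction* is a tuple of symmetric operators $Z_\alpha\in\mathcal A_\alpha$. Its partial sums are $Y_0=0$ and $Y_\alpha=Z_1+\dots+Z_\alpha$. For $b\in B_\alpha$, the non-crossing property gives symmetric matrices $l_b$ and $\rho_b$ with

$$[Y_{\alpha-1}x]_b=l_b[x]_b+[x]_b\rho_b,\qquad[Y_\alpha x]_b=l_b'[x]_b+[x]_b\rho_b,\qquad l'_b=l_b+Z_b .$$

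Move a multiple of the identity from $\rho_b$ to $l_b$, so that the smallest eigenvalue of $\rho_b$ is $0$. The eigenvalues of $Y_{\alpha-1}$ on $V_b$ are the sums of an eigenvalue of $l_b$ and an eigenvalue of $\rho_b$. Hence each eigenvalue of $l_b$ is an eigenvalue of $Y_{\alpha-1}$. The same holds for $l'_b$ and $Y_\alpha$.

A direction moves a scaling along the curve $G_\alpha(t)=e^{-tY_\alpha}G_\alpha e^{tY_{\alpha-1}}$. The right multiplications cancel, so $G_\alpha(t)\in\mathcal A_\alpha$. We have

$$G_b(t)=e^{-tl_b'}G_be^{tl_b},\qquad G(t)=e^{-tY_m}G.\tag{4}$$

### A.2 Transporting subspaces

**Lemma 1.** *Fix a scaling and a subspace $S_b\subseteq\mathbb R^{d_b}$ for every block. There is a direction with the following properties, where $Q$ is the projection onto $\ker Y_m$.*

*(a) $\|Z_\alpha\|_{\rm op}\le m$ for all $\alpha$, and $Y_m\succeq I-Q$.*

*(b) For each block there is an orthogonal projection $\pi_b$, of rank at most $\dim S_b$, with*

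$$\operatorname{tr}l_b'(I-G_bG_b^\top)-\operatorname{tr}l_b(I-G_b^\top G_b)\le\operatorname{tr}\pi_b(I-G_bG_b^\top).$$

*If only one subspace $S_b$ is nonzero, then $\pi_b=P_{S_b}$.*

*(c) If $S_b$ contains the column space of $[G_\alpha\cdots G_1\theta_\alpha]_b$ for all $\alpha$ and $b\in B_\alpha$, then $QG\sum_\alpha\theta_\alpha=0$.*

*(d) If $\|G_\alpha\|_{\rm op}\le1$ for all $\alpha$, and $\mathcal R^*(w)\le1$, then*

$$\|w\|^2-\|QGw\|^2\le\sum_\alpha\lambda_\alpha^2\sum_{b\in B_\alpha}\big\{\dim S_b+\operatorname{tr}(I-G_bG_b^\top)\big\}.$$

*The direction is unchanged when the $G_\alpha$ are multiplied by positive scalars.*

*Proof.* We construct $Y_\alpha$ by induction, with all eigenvalues in $\{0,1,\dots,\alpha\}$. Given $Y_{\alpha-1}$, fix $b\in B_\alpha$. The eigenvalues of $l_b$ are nonnegative integers. So $l_b=\sum_{j\ge1}P_{U_j}$, where $U_j$ is spanned by the eigenvectors with eigenvalue at least $j$. Define

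$$\pi_b=P_{G_bU_1+S_b}-P_{G_bU_1},\qquad l_b'=\pi_b+\sum_{j\ge1}P_{G_bU_j},\qquad Z_b=l_b'-l_b .$$

The spaces $G_bU_j$ are nested and have the same dimensions as the $U_j$. Thus $l_b'$ has the eigenvalues of $l_b$, except that $\operatorname{rank}\pi_b$ zeros become ones. The eigenvalues of $Y_\alpha$ therefore lie in $\{0,\dots,\alpha\}$. This completes the induction and proves (a), since $Z_\alpha$ is a difference of two operators between $0$ and $mI$. Scalar factors in $G_b$ do not affect the construction.

(b) For any subspace $U$ we have $G_bP_U=P_{G_bU}G_bP_U$. Hence

$$\operatorname{tr}P_{G_bU}(I-G_bG_b^\top)-\operatorname{tr}P_U(I-G_b^\top G_b)=\|G_bP_U\|^2-\|P_{G_bU}G_b\|^2\le0 .$$

Sum this over $U=U_j$. If only $S_b$ is nonzero, with $b\in B_\alpha$, then $Y_{\alpha-1}=0$. So $U_1=0$ and $\pi_b=P_{S_b}$.

(c) Let $Q_\alpha$ project onto $\ker Y_\alpha$. For $b\in B_\alpha$, let $q$, $q'$ and $q_\rho$ project onto the kernels of $l_b$, $l_b'$ and $\rho_b$. These three matrices are positive semidefinite, so

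$$[Q_{\alpha-1}x]_b=q[x]_bq_\rho,\qquad[Q_\alpha x]_b=q'[x]_bq_\rho .$$

Since $q'$ annihilates $G_bU_1$, the matrix $K_b=q'G_b$ satisfies $K_b=K_bq$. Let $K_\alpha\in\mathcal A_\alpha$ have blocks $K_b$. Then

$$Q_\alpha G_\alpha=K_\alpha Q_{\alpha-1}.\tag{5}$$

Since $q'$ also annihilates $S_b$, we have $Q_\alpha G_\alpha\cdots G_1\theta_\alpha=0$. By (5),

$$QG\theta_\alpha=K_m\cdots K_{\alpha+1}Q_\alpha G_\alpha\cdots G_1\theta_\alpha=0 .$$

(d) Put $w_\alpha=Q_\alpha G_\alpha\cdots G_1w=K_\alpha\cdots K_1w$, so that $w_0=w$ and $w_m=QGw$. Fix $b\in B_\alpha$ and let $W=[w_{\alpha-1}]_b$. Then $W=qW$. The $K_\beta$ are contractions, so (3) gives $\|W\|_{\rm op}\le\lambda_\alpha$. Also $q-K_b^\top K_b\succeq0$. Therefore

$$\|W\|^2-\|K_bW\|^2=\operatorname{tr}W^\top(q-K_b^\top K_b)W\le\lambda_\alpha^2\operatorname{tr}(q-K_b^\top K_b).$$

The last trace equals $\operatorname{tr}q-\operatorname{tr}q'+\operatorname{tr}q'(I-G_bG_b^\top)$. This is at most $\dim S_b+\operatorname{tr}(I-G_bG_b^\top)$. Summing over $b\in B_\alpha$ bounds $\|w_{\alpha-1}\|^2-\|w_\alpha\|^2$, and summing over $\alpha$ proves (d). ∎

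### A.3 The centering map

Put $\tau=2(p+1)$ and $\xi=1/(mp\Lambda^2)$. Define the nonnegative potential

$$\mathcal E=\frac\tau2\log\Big(1+\frac{\|Gy\|^2}\tau\Big)+\frac12\sum_\alpha\lambda_\alpha^2\sum_{b\in B_\alpha}\big\{\|G_b\|^2-d_b-\log\det(G_b^\top G_b)\big\}.$$

Let $\omega=\tau/(\tau+\|Gy\|^2)$. By (4), the derivative of $\mathcal E$ at $t=0$ in the direction $Z$ is

$$\mathcal E'[Z]=-\omega\langle Gy,Y_mGy\rangle+\sum_\alpha\lambda_\alpha^2\sum_{b\in B_\alpha}\big\{\operatorname{tr}l_b'(I-G_bG_b^\top)-\operatorname{tr}l_b(I-G_b^\top G_b)\big\}.\tag{6}$$

The velocity $-Y_\alpha G_\alpha+G_\alpha Y_{\alpha-1}$ is linear in $Z$. So $\mathcal E'[Z]=\sum_b\operatorname{tr}C_bZ_b$, for symmetric matrices $C_b$ obtained by evaluating (6) on a basis. Among directions with all $\|Z_\alpha\|_{\rm op}\le m$, it is minimized by $Z_b=-m\operatorname{sign}(C_b)$.

The algorithm starts from $G_\alpha=I$, where the potential is $\mathcal E_0=\frac\tau2\log(1+\|y\|^2/\tau)$. Put $H=100m^4(\mathcal E_0+mp\Lambda^2)$. While the minimizing direction has $\mathcal E'[Z]<-\xi$, move along it for time $\xi/H$. On stopping, set

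$$\bar G_\alpha=(1+\xi)^{-1/2}G_\alpha,\qquad\bar G=\bar G_m\cdots\bar G_1,\qquad c(y)=y-\bar G^\top\bar Gy .$$

To bound the number of steps, suppose that $\mathcal E\le\mathcal E_0$ at the current scaling, and let $0\le t\le1/(4m^2)$. All of $Y_\alpha$, $l_b$ and $l_b'$ have operator norm at most $m^2$. We bound the second derivative of each part of $\mathcal E$.

- The function $s(t)=\|G(t)y\|^2$ satisfies $s''\le4m^4s$. So the first term has second derivative at most $2\tau m^4$.
- The map $X\mapsto l_b'X-Xl_b$ is symmetric with norm at most $2m^2$. So $\frac12\|G_b(t)\|^2$ has second derivative at most $8m^4\|G_b(t)\|^2\le8em^4\|G_b\|^2$.
- The log-determinants are linear in $t$.

The inequality $x\le2(x-1-\log x)+2$ gives $\sum_{\alpha,b}\lambda_\alpha^2\|G_b\|^2\le4\mathcal E_0+2mp\Lambda^2$. The second derivative of $\mathcal E$ is thus at most $H$.

Since $\xi/H\le1/(4m^2)$, each step lowers $\mathcal E$ by at least $\xi^2/(2H)$. The algorithm stops within $2H\mathcal E_0/\xi^2$ steps, which is polynomial in the stated quantities.

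### A.4 The oracle inequality

At the final scaling, $\mathcal E'[Z]\ge-\xi$ whenever all $\|Z_\alpha\|_{\rm op}\le m$. We test this on three kinds of direction.

*The scalings are nearly contractions.* Apply Lemma 1 with a single nonzero $S_b$, $b\in B_\alpha$, spanned by a top left singular vector of $G_b$. By (6) and parts (a) and (b), $-\xi\le\lambda_\alpha^2(1-\|G_b\|_{\rm op}^2)$. Hence $\|G_\alpha\|_{\rm op}^2\le1+\xi$. So every $\bar G_\alpha$ is a contraction, and $\|G\|_{\rm op}^2\le(1+\xi)^m\le e$.

*The components are balanced.* Take $Z_\alpha=\pm I$ and all other $Z_\beta=0$. This multiplies $G_\alpha$ by $e^{\mp t}$ and fixes the other factors. Therefore

$$\Big|\lambda_\alpha^2\sum_{b\in B_\alpha}\operatorname{tr}(I-G_bG_b^\top)-\omega\|Gy\|^2\Big|\le\xi.\tag{7}$$

For a component with $\lambda_\alpha=1$, this gives $\tau(1-\omega)=\omega\|Gy\|^2\le p+1$. Thus $\omega\ge1/2$.

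*The scaled input is small.* Apply Lemma 1 with $S_b$ equal to the column space of $[G_\alpha\cdots G_1\theta_\alpha]_b$. By (3), $\sum_{\alpha,b}\lambda_\alpha^2\dim S_b\le\varphi^2$. By (6) and parts (a) and (b),

$$\tfrac12\|(I-Q)Gy\|^2\le\varphi^2+\xi\le2\varphi^2 .$$

Put $v=y-\theta$, so that $\|v\|\le\varphi$. By part (c), $\|QGy\|^2=\|QGv\|^2\le e\varphi^2$. Consequently

$$\|Gy\|^2\le7\varphi^2,\qquad\|\bar G\theta\|\le\|\bar Gy\|+\|v\|\le(\sqrt7+1)\varphi .$$

By (7), each component now satisfies

$$\lambda_\alpha^2\sum_{b\in B_\alpha}\operatorname{tr}(I-\bar G_b\bar G_b^\top)\le\xi p\Lambda^2+\|Gy\|^2+\xi\le9\varphi^2 .$$

Let $\mathcal R^*(w)\le1$ and $M=\bar G^\top\bar G$, so that $0\preceq M\preceq I$. Part (d), applied to $\bar G$ with the same subspaces and the same $Q$, gives

$$\langle w,(I-M)w\rangle+\|(I-Q)\bar Gw\|^2=\|w\|^2-\|Q\bar Gw\|^2\le10m\varphi^2 .$$

We have $c(y)-\theta=(I-M)v-M\theta$ and $Q\bar G\theta=0$. By the Cauchy–Schwarz inequality,

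$$\begin{aligned}\langle w,c(y)-\theta\rangle&=\langle w,(I-M)v\rangle-\langle(I-Q)\bar Gw,\bar G\theta\rangle\\&\le\sqrt{10m}\,\varphi\,\big(\|v\|^2+\|\bar G\theta\|^2\big)^{1/2}\le12\sqrt m\,\varphi^2 .\end{aligned}$$

The last step uses $10(9+2\sqrt7)<144$. Taking the supremum over $w$ proves Proposition 1. ∎

## Appendix B: Proof of Theorem 1

### B.1 One stage

This step is the standard cone argument of [16, 22]. The condition on the weights gives $|\langle\nabla\mathcal L(\theta^*),x\rangle|\le\frac12\mathcal R_F(x)$ for every $F$ and $x$. Together with convexity, this makes (2) coercive, so a minimizer exists. Write it as $\theta_F^*+\Delta_F$, and put

$$x^2=\sum_F\|\Delta_F\|^2,\qquad N=\sum_F\mathcal R_F(\Delta_F).$$

For a non-crossing family, let $D_F=\mathcal R_F(c_F-\theta^*_F)$. The triangle inequality gives

$$\mathcal R_F(\theta^*_F-c_F)-\mathcal R_F(\theta^*_F-c_F+\Delta_F)\le2D_F-\mathcal R_F(\Delta_F).$$

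For a plain family $F=\{\alpha\}$, let $D_F=\lambda_\alpha\mathcal R_\alpha(\zeta_\alpha)$. Split $\Delta_F=\Delta'+\Delta''$ along $\overline{\mathcal M}_\alpha$ and $\overline{\mathcal M}_\alpha^\perp$. By decomposability,

$$\begin{aligned}\mathcal R_\alpha(\theta^*_\alpha+\Delta_F)&\ge\mathcal R_\alpha(\theta^\circ_\alpha)+\mathcal R_\alpha(\Delta'')-\mathcal R_\alpha(\zeta_\alpha)-\mathcal R_\alpha(\Delta')\\&\ge\mathcal R_\alpha(\theta^*_\alpha)+\mathcal R_\alpha(\Delta_F)-2\mathcal R_\alpha(\zeta_\alpha)-2\Psi_\alpha\|\Delta_F\| .\end{aligned}$$

Let $D=\sum_FD_F$. Comparing the objective (2) at the minimizer and at $(\theta_F^*)$, we obtain

$$\delta\mathcal L\Big(\sum_F\Delta_F\Big)+\frac N2\le2\Phi x+2D .$$

Since $\delta\mathcal L\ge0$, we have $N\le4\Phi x+4D$. Condition (C3) then gives

$$\kappa x^2\le2\Phi x+2D+32g\Phi^2x^2+32gD^2 .$$

Our hypothesis implies $128g\Phi^2\le\kappa$. Using this and $2\Phi x\le\kappa x^2/4+4\Phi^2/\kappa$, we conclude that

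$$x^2\le\frac{8\Phi^2}{\kappa^2}+\frac{4D}\kappa+\frac{64gD^2}\kappa.\tag{8}$$

### B.2 Centering an approximately structured parameter

Let $F$ be non-crossing, and let $\Phi_F^2$ and $\epsilon_F$ be its contributions to $\Phi^2$ and $\epsilon$. In every block of $\zeta_\alpha$, move the singular components with singular value above $\lambda_\alpha\eta/\sqrt m$ into $\theta_\alpha^\circ$. This gives $\theta^*_\alpha=\theta_\alpha+\zeta'_\alpha$ with

$$\sum_{\alpha\in F}\lambda_\alpha^2\operatorname{rank}_\alpha(\theta_\alpha)\le\Phi_F^2+\frac{\sqrt m\,\epsilon_F}\eta,\qquad\|\zeta_\alpha'\|^2\le\frac{\eta}{\sqrt m}\lambda_\alpha\mathcal R_\alpha(\zeta_\alpha).$$

The sum $\zeta'=\sum_{\alpha\in F}\zeta'_\alpha$ satisfies $\|\zeta'\|^2\le\sqrt m\,\eta\epsilon_F$ and $\mathcal R_F(\zeta')\le\epsilon_F$. Apply Proposition 1 to $\theta=\theta_F^*-\zeta'$, with

$$\varphi^2=\Phi_F^2+\frac{3\sqrt m\,\epsilon_F}\eta+\frac{2\|y-\theta_F^*\|^2}{\eta^2}.$$

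This is admissible, since (C2) ensures that $\Phi_F$ is at least the smallest weight in $F$. For every $y$ and $\eta$ we obtain

$$\mathcal R_F\big(c_\eta(y)-\theta_F^*\big)\le12\sqrt m\Big(\eta\Phi_F^2+\frac{2\|y-\theta^*_F\|^2}\eta\Big)+37m\epsilon_F.\tag{9}$$

### B.3 Induction over the stages

Let $x_j^2=\sum_F\|\theta_F^{(j)}-\theta_F^*\|^2$. We prove that $x_j\le\eta_j\bar\Phi$ for $0\le j\le T$. For $j=0$, this follows from the choice of $T$.

Suppose it holds at some $j<T$. Summing (9), and adding the plain families, gives

$$D\le36\sqrt m\,\eta_j\bar\Phi^2+37m\epsilon\le37\sqrt m\,\eta_j\bar\Phi^2=74\sqrt m\,\eta_{j+1}\bar\Phi^2 .$$

Here we used $\epsilon\le\bar\Phi^2/\kappa$ and $\eta_j\ge600\sqrt m/\kappa$. Substitute this in (8). Since $\eta_{j+1}\ge600\sqrt m/\kappa$ as well,

$$x_{j+1}^2\le\eta_{j+1}^2\bar\Phi^2\Big(\frac8{600^2}+\frac{296}{600}+64\cdot74^2\,\frac{gm\bar\Phi^2}\kappa\Big)\le\eta_{j+1}^2\bar\Phi^2 .$$

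The case $j=T$ is Theorem 1. Corollary 1 is the case of one family with $\epsilon=0$. ∎

## Appendix C: Proofs of Proposition 2 and Theorem 2

### C.1 Proposition 2

We use matrices with $k$ rows. The nuclear norm has weight $1$, and the sum of the column norms has weight $\mu=\sqrt{2/k}$.

For $t>1$, let $A=\operatorname{diag}(t,t^2,\dots,t^k)$ and $u=(t^{j/2})_{j\le k}$. Let $z_i$ be the unit vector in the direction of $(A+t^iI)^{-1}u$. Its $j$th coordinate is proportional to $1/(t^{(j-i)/2}+t^{(i-j)/2})$, so $z_i\to e_i$ as $t\to\infty$. Fix $t$ so large that

$$E=I-\Big(1-\frac1k\Big)\sum_{i=1}^kz_iz_i^\top\quad\text{satisfies}\quad0\preceq E\preceq\frac2kI .$$

Let $Z$ consist of $(k-1)/2$ copies of each column $\mu z_i$, followed by the $k$ columns of $E^{1/2}$. Then $ZZ^\top=I$, and every column of $Z$ has norm at most $\mu$.

Put $\widehat\Theta_1=AZ$. Obtain $\widehat\Theta_2$ from $Z$ by multiplying each copy of $\mu z_i$ by $t^i-1$, and the last $k$ columns by $0$. Then $Z$ is a subgradient of the nuclear norm at $\widehat\Theta_1$, and of the weighted column norm at $\widehat\Theta_2$.

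Set $\Theta^*=\widehat\Theta_1+\widehat\Theta_2+Z$ and $\mathcal L(\Theta)=\frac12\|\Theta-\Theta^*\|^2$. The pair $(\widehat\Theta_1,\widehat\Theta_2)$ satisfies the optimality conditions of (1). The fitted sum is unique by strict convexity of $\mathcal L$, and its squared error is $\|Z\|^2=k$.

Apart from the last $k$, every column of $\Theta^*$ equals some $\mu(A+t^iI)z_i$, which is a multiple of $u$. So $\Theta^*$ is a rank-one matrix plus a matrix with $k$ nonzero columns. Hence $\Phi^2=1+\mu^2k=3$. ∎

### C.2 Theorem 2

If statement 1 holds, the family is non-crossing by Examples II and III. Apply Corollary 1 to $\mathcal L(\theta)=\frac12\|Y-\theta\|^2$, with $\kappa=1/2$ and $g=0$. The number of stages can be chosen from the data, because $\|\theta^*\|\le\|Y\|+\sqrt p\,\lambda_{\min}$ and $\Phi\ge\lambda_{\min}$.

For the converse we use the non-rigidity theorem of Alman and Williams [3], in the following form. There is $c_0\in(0,1/2]$ such that, for all large $N=2^n$, the $N\times N$ Walsh–Hadamard matrix can be written over the reals as $H=L+S$, where $\operatorname{rank}L\le N^{1-c_0}$ and $S$ has at most $N^{3/2}$ nonzero entries.

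Consider first the matrix case. Give the nuclear norm weight $\sqrt N$, and the $\ell_1$ norm weight $1$. Give any other norm a sufficiently large weight and $r_\alpha=0$. The entries of $H$ are $\pm1$, and $\|H\|_{\rm op}=\sqrt N$. So both choices

$$\theta^*=\pm H/2,\qquad W=-\theta^*$$

are admissible, with the same weights and ranks, and both produce $Y=0$. Any estimator has squared error at least $\|H\|^2/4=N^2/4$ for one of them. On the other hand,

$$\sum_\alpha\lambda_\alpha^2r_\alpha\le N^{2-c_0}+N^{3/2}\le2N^{2-c_0}.$$

Thus $C\ge N^{c_0}/8$.

Now suppose that the bipartitions given by $J$ and $J'$ cross. Choose one mode from each of $J\cap J'$, $J\setminus J'$, $J'\setminus J$ and $(J\cup J')^c$, in this order. Give these four modes dimension $N$, and all other modes dimension $1$. Consider the isometric embedding

$$\Theta\longmapsto\sum_{i,j}\Theta_{ij}\,e_i\otimes e_i\otimes e_j\otimes e_j .$$

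The $J$-unfolding of the image is $\Theta$ padded with zeros. The $J'$-unfolding is diagonal, with the entries of $\Theta$ on its diagonal. Its rank is therefore the number of nonzero entries of $\Theta$, and its operator norm is $\max_{ij}|\Theta_{ij}|$. The same two instances give $C\ge N^{c_0}/8$.

In both cases $p\le N^4$, which proves the last assertion. ∎

## Appendix D: Proofs of Proposition 3 and Corollaries 2–4

Let $h$ be a centered Gaussian vector with covariance at most $I$. A standard Gaussian $d\times n$ matrix has expected operator norm at most $\sqrt d+\sqrt n$ [20]. The same bound holds for $[h]_b$, by adding an independent Gaussian with the complementary covariance and using Jensen's inequality. Gaussian concentration and a union bound give

$$\mathbb P\big(\mathcal R_\alpha^*(h)\le\nu_\alpha\text{ for all }\alpha\big)\ge1-\delta.\tag{10}$$

*Proof of Proposition 3.* Given $w$, the gradient $-X^\top w/n$ has the law of $(\|w\|/n)h$, with $h\sim N(0,\Sigma)$. Also $\|w\|\le2\sigma\sqrt n$ with probability at least $1-e^{-n/2}$. With (10), this proves the condition on the weights.

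Let $\mathcal R_\nu$ be the hybrid norm with weights $\nu_\alpha$. Since $\nu_\alpha\ge2$, the variable $\mathcal R_\nu^*(h)$ is a $\frac12$-Lipschitz function of a standard Gaussian vector. Its standard deviation is thus at most $1/2$. By (10), it has a median at most $1$. So its mean is at most $3/2$.

We use Gordon's inequality [11]. For a standard Gaussian $n\times p$ matrix $\Gamma$ and a closed subset $\mathcal S$ of the unit sphere,

$$\min_{x\in\mathcal S}\|\Gamma x\|\ge\sqrt{n-1}-\mathbb E\sup_{x\in\mathcal S}\langle z,x\rangle-t$$

with probability at least $1-e^{-t^2/2}$, where $z\sim N(0,I)$. Take $t=\sqrt n/8$ and

$$\mathcal S=\big\{\Sigma^{1/2}\Delta:\|\Sigma^{1/2}\Delta\|=1,\ \mathcal R_\nu(\Delta)\le\sqrt n/8\big\}.$$

The expected supremum is at most $3\sqrt n/16$. For $n\ge3$, the minimum is therefore at least $\sqrt n/2$ with probability at least $1-e^{-n/128}$. On this event, every $\Delta$ satisfies

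$$\frac1n\|X\Delta\|^2\ge\frac14\|\Sigma^{1/2}\Delta\|^2-\frac{16}n\mathcal R_\nu(\Delta)^2,$$

because the right side is negative when $\mathcal R_\nu(\Delta)>\sqrt n\,\|\Sigma^{1/2}\Delta\|/8$. Since $\mathcal R_I=4\sigma\mathcal R_\nu/\sqrt n$, this gives (C3) with $\kappa=\gamma/8$ and $g=1/(2\sigma^2)$. ∎

*Proof of Corollary 2.* Here $\Phi^2=16\sigma^2\mathsf d/n$. The condition $gm\Phi^2\le10^{-6}\kappa$ holds when $n\ge Cm\mathsf d/\gamma$. Apply Corollary 1. ∎

*Proof of Corollary 3.* Both families are non-crossing by Example II. Condition (C3) holds with $\kappa=\gamma/2$ and $g=0$. The gradient $-X^\top W/n$ is Gaussian with covariance at most $\sigma^2I/n$, so (10) validates the weights. The values of $\nu_\alpha^2$ for rows, columns, low rank and entries are at most $C(p_2+\ell)$, $C(p_1+\ell)$, $C(p_1+p_2+\ell)$ and $C\ell$, respectively. Apply Corollary 1. ∎

*Proof of Corollary 4.* The family is non-crossing by Example II, and (C3) holds with $\kappa=1/2$ and $g=0$. The gradient at $\Sigma^*$ is $-W$. Apply Corollary 1 with $\Phi^2=\lambda_\Theta^2r+2\lambda_\Gamma^2s$. ∎
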